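\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{T_{\mathrm{A}}}
\newcommand{\xs}{x^\star}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}

\begin{document}
\title{Optimal Acceleration of Fixed Point Iterations of Positive Concave Mappings with Applications to Network Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Load and power estimates in wireless networks are fixed points of positive concave mappings. Cavalcante, Shen, and Sta\'nczak accelerated the standard iteration for these mappings with a constant matrix, but the resulting convergence is in general still linear. We replace their matrix by one selected from the values of the mapping already observed. The new iteration needs one evaluation per step, no derivatives, and no smoothness. It is monotone, and from any supersolution it is at least as accurate as theirs at every step. In dimension $N$, its error after $k$ steps is at most $(Ck^{-2/(N+1)})^k$, with an explicit constant. We prove that no deterministic algorithm has a better exponent, even if it is given supergradients. The deterministic cost of relative accuracy $\varepsilon$ is therefore $(\frac{N+1}{2}+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations. Randomization removes the dimension from the leading term: the factor $\frac{N+1}{2}$ becomes exactly $1$ with supergradients, and at most $2$ with values alone. All proposed schemes certify their accuracy, which yields feasibility tests for network designs.
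\end{abstract}

\section{Introduction}

In many models of wireless networks, the loads or the transmit powers of the base stations form the fixed point of a standard interference mapping \cite{yates,siomina}. Often this mapping $T:\R_+^N\to\R_{++}^N$ is concave \cite{css}. It need not be differentiable, because power limits and the selection of receivers introduce minima. Each evaluation of $T$ involves all links of the network, so it is natural to ask how few evaluations suffice to locate the fixed point.

Cavalcante, Shen, and Sta\'nczak \cite{css} form the entry-wise infimum $M$ of the supergradients of $T$ and iterate the accelerated mapping
\begin{equation}\label{eq.ta}
\ta(x):=x+(I-M)^{-1}(T(x)-x).
\end{equation}
Their main result states that, when the iterates of $T$ are monotone, those of $\ta$ are monotone too and at least as close to the fixed point. No rate is given, and there is no gain if $T$ is bounded, because then $M=0$. Later studies characterized the existence of the fixed point \cite{cls}, proved geometric convergence of the standard iteration \cite{pc}, and bounded its convergence factor from below \cite{cs,pc}.

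Superlinear convergence is known under stronger assumptions on the available information or on the mapping. Boche and Schubert \cite{bs} obtain it for a Newton-type power control algorithm that uses coupling matrices, and Potra, Qi, and Sun \cite{pqs} study secant methods for scalar and for certain composite semismooth equations. For arbitrary contractions in the $\infty$-norm, $O(N\log(1/\varepsilon))$ evaluations give residual $\varepsilon$ \cite{cly}, which is nearly optimal for weak contractions \cite{dgm}. The work closest to ours is that of Wang, Chen, and Xia \cite{wcx}. They show that the best deterministic error for a \emph{scalar} concave equation, after $k$ queries returning a value and a supergradient, is $(\Theta(1)/k)^k$. We are not aware of a corresponding result for any $N\ge2$.

Our first aim is to strengthen the acceleration result of \cite{css}. We keep the form of \eqref{eq.ta}, but we replace $M$ by the most cautious matrix among those that could be a supergradient in view of the past evaluations. The resulting sequence dominates that of \cite{css} term by term, and its error is at most $(Ck^{-2/(N+1)})^k$ (Proposition~\ref{prop.main}). It also yields increasing lower bounds, which are the main concern of \cite{css}, with the same rate (Corollary~\ref{cor.start}).

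Our second aim is to find the limits of acceleration. Table~\ref{table} shows the outcome. For deterministic algorithms the proposed iteration is optimal, and supergradients do not improve the leading term. For randomized algorithms the leading term is bounded independently of $N$.

\begin{table}[ht]
\caption{Worst-case number of queries for relative error $\varepsilon\to0$, in units of $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ (Corollary~\ref{cor.table})}
\label{table}
\centering
\begin{tabular}{lcc}
\hline
 & Values only & Values and supergradients\\ \hline
Deterministic & $(N+1)/2$ & $(N+1)/2$\\
Randomized & between $1$ and $\min\{2,(N+1)/2\}$ & $1$\\ \hline
\end{tabular}
\end{table}

Several ingredients have precedents. Summing ratios of successive errors and applying the inequality of the means is the scalar argument of \cite{wcx}; see also \cite{radzik}. The vectors $w_n$ in our main proof are the flux vectors of Markov decision theory, whose entries are grouped by magnitude in \cite{py}. Counting caps is classical in the approximation of convex bodies \cite{dudley,bi}. The lower bounds follow the resisting oracle approach of \cite{ny}, and the reuse of one matrix for several steps goes back to \cite{sham}.

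Sect.~\ref{sect.pre} collects notation and basic estimates. Sect.~\ref{sect.matrices} studies the matrices that agree with given evaluations. Sect.~\ref{sect.acc} contains the algorithms and the lower bounds, and Sect.~\ref{sect.app} returns to load and power estimation.

\section{Preliminaries}\label{sect.pre}

Inequalities, maxima, and minima of vectors and matrices are taken entry by entry. We write $[x]_i$ for the $i$th component of $x$, $e_i$ for the $i$th basis vector, $\one$ for the vector of ones, and $\rho(\cdot)$ for the spectral radius. The norm $\|\cdot\|$ is Euclidean. Throughout,
\[
\alpha:=(N+1)/2 .
\]

\begin{definition}
(Positive concave mappings \cite{css}) A mapping $T=[f_1,\ldots,f_N]^t:\R^N_+\to\R^N_{++}$ is positive concave if every $f_i$ is concave and upper semicontinuous. The set $\partial T(x)$ of supergradients at $x$ consists of the matrices $G$ with $T(y)\le T(x)+G(y-x)$ for all $y\in\R_+^N$. The $i$th row of the lower bounding matrix $M$ is the infimum of all supergradients of $f_i$. We call $x\in\R^N_+$ a supersolution if $T(x)\le x$, and a subsolution if $T(x)\ge x$.
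\end{definition}

\begin{fact}\label{fact.basic}
\cite{yates,css} Let $T$ be positive concave.
\begin{enumerate}
\item $T$ is monotone. For $x\in\R_{++}^N$, the set $\partial T(x)$ is nonempty, and its elements satisfy $G\ge M\ge0$.
\item $T$ has a fixed point $\xs$ if and only if it has a supersolution. In that case $\xs$ is unique, and it lies above all subsolutions and below all supersolutions.
\item If $\xs$ exists, then $\rho(M)<1$, and $\ta:\R^N_+\to\R^N_{++}$ is monotone with fixed point $\xs$. For a supersolution $u$ we have $\xs\le\ta^n(u)\le T^n(u)$ for all $n$. For a subsolution the inequalities are reversed.
\end{enumerate}
\end{fact}

The last item is the result that we improve. We also use the following standard consequence of the Neumann series.

\begin{fact}\label{fact.neumann}
Let $A\ge0$ and $x,c\in\R^N_{++}$ satisfy $Ax\le x-c$. Then $(I-A)^{-1}=\sum_{j\ge0}A^j\ge I$ and $(I-A)^{-1}c\le x$.
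\end{fact}

\begin{definition}
(Condition number, error, and residual) For a positive concave mapping with fixed point $\xs$, let
\[
\kappa(T):=\max_i\frac{[\xs]_i}{f_i(0)},\qquad
\err(x):=\max_i\frac{|[x-\xs]_i|}{[\xs]_i},\qquad
\res(x):=\max_i\frac{|[T(x)-x]_i|}{f_i(0)} .
\]
\end{definition}

The residual is computable, and it controls the error as follows.

\begin{lemma}\label{lemma.res}
Let $\kappa(T)\le\kappa$, $x\in\R_+^N$, and $t:=\res(x)$.
\begin{enumerate}
\item We have $x/(1+t)\le\xs$. If $x$ is a supersolution or $t<1$, then $\err(x)\le t$.
\item If $\err(x)\le1$, then $\err(T(x))\le(1-1/\kappa)\err(x)$ and $\res(x)\le2\kappa\err(x)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By concavity, $T(\lambda y)\ge\lambda T(y)+(1-\lambda)T(0)$ for $\lambda\in[0,1]$, and the reverse inequality holds for $\lambda\ge1$.

1) With $\lambda=1/(1+t)$ we see that $x/(1+t)$ is a subsolution. If $t<1$, then $\lambda=1/(1-t)$ shows that $x/(1-t)$ is a supersolution. Now use Fact~\ref{fact.basic}.2.

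2) Let $r:=\err(x)$. Take $y=\xs$ and $\lambda=1\pm r$. Monotonicity and $T(0)\ge\xs/\kappa$ place $T(x)$ between the vectors $(1\pm r(1-1/\kappa))\xs$. Hence $|[T(x)-x]_i|\le2r[\xs]_i\le2r\kappa f_i(0)$.
\end{IEEEproof}

\begin{example}
Let $N=1$, $\kappa>1$, and $T(x)=\min\{1+(1-1/\kappa)x,\,2\kappa\}$. Then $\xs=\kappa$, $M=0$, and $\err(\ta^n(0))=(1-1/\kappa)^n$. The iteration of \cite{css} can thus need on the order of $\kappa\ln(1/\varepsilon)$ steps for large $\kappa$.
\end{example}

\begin{remark}\label{rem.scale}
With $D:=\mathrm{diag}(T(0))$, the change of variables that turns $T$ into $D^{-1}T(D\,\cdot)$ preserves $\kappa(T)$, $\err$, $\res$, and the constructions of the next section. In proofs we may therefore assume that $T(0)=\one$.
\end{remark}

\section{Matrices consistent with evaluations of positive concave mappings}\label{sect.matrices}

The matrix $M$ bounds the supergradients on the whole orthant. Evaluations of $T$ give further restrictions on the supergradients at the current point. Here and in Sect.~\ref{sect.det}, $M$ may be replaced by the zero matrix (and $\ta$ by $T$), so that nothing but values of $T$ is needed.

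\begin{definition}
(Consistent matrices) Let $x_0:=0$, and let $x_1,\ldots,x_n$ be supersolutions of $T$. We define
\begin{align*}
\K_n&:=\{G\ge M~|~T(x_j)\le T(x_n)+G(x_j-x_n),\ j=0,\ldots,n-1\},\\
S_n(G)&:=x_n+(I-G)^{-1}(T(x_n)-x_n)\qquad(G\in\K_n).
\end{align*}
\end{definition}

\begin{proposition}\label{prop.step}
The set $\K_n$ is compact and contains $\partial T(x_n)$. In addition:
\begin{enumerate}
\item Every $G\in\K_n$ satisfies $(I-G)^{-1}\ge I$, $(I-G)^{-1}T(0)\le x_n$, and $T(0)\le S_n(G)\le\ta(x_n)\le x_n$.
\item The set $\{S_n(G)~|~G\in\K_n\}$ has a greatest element $\hat y$, and $\hat y$ is a supersolution.
\item Let $m_i^t$ be the $i$th row of $M$, and let $c_{ij}:=f_i(x_n)-f_i(x_j)-m_i^t(x_n-x_j)$. Then $y=\hat y$ in every solution of the following linear program: minimize $\one^ty$ over $y\in\R^N$ and $\mu_{ij}\ge0$ subject to
\[
\sum_{j<n}\mu_{ij}(x_n-x_j)\ge y-x_n,\qquad
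f_i(x_n)+m_i^t(y-x_n)+\sum_{j<n}\mu_{ij}c_{ij}\le[y]_i\qquad(i=1,\ldots,N).
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Supersolutions are strictly positive, so Fact~\ref{fact.basic}.1 gives $\emptyset\ne\partial T(x_n)\subset\K_n$. The constraint with $j=0$ gives
\begin{equation}\label{eq.zero}
Gx_n\le T(x_n)-T(0)\le x_n-T(0),
\end{equation}
and hence the closed set $\K_n$ is bounded.

1) The first two claims follow from \eqref{eq.zero} and Fact~\ref{fact.neumann}. Next, $S_n(G)=(I-G)^{-1}(T(x_n)-Gx_n)\ge T(0)$. The upper bounds follow from $\sum_jG^j\ge\sum_jM^j\ge0$ and $T(x_n)\le x_n$.

2) Define $U(y):=T(x_n)+\max_{G\in\K_n}G(y-x_n)$ on $\R^N$. The constraints of $\K_n$ act on each row separately, so one matrix attains the maximum in all components. The mapping $U$ is monotone, and by \eqref{eq.zero} it is a contraction in the norm $\max_i|[y]_i|/[x_n]_i$. Let $\hat y$ be its fixed point. For every $G\in\K_n$ we have $(I-G)(\hat y-x_n)\ge T(x_n)-x_n$, with equality for some $G$. Thus $\hat y\ge S_n(G)$, again with equality for some $G$. Since $\K_n$ contains a supergradient, $T(\hat y)\le U(\hat y)=\hat y$.

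3) The $i$th row of $G-M$ ranges over the vectors $g\ge0$ with $g^t(x_n-x_j)\le c_{ij}$ for $j<n$. By linear programming duality, $y$ is part of a feasible point if and only if $U(y)\le y$. Iterating $U$ shows that every such $y$ satisfies $y\ge\hat y$.
\end{IEEEproof}

We shall see that a slow step separates the current matrix from all later ones. The next lemma limits how often this can happen.

\begin{lemma}\label{lemma.caps}
Let $g_1,\ldots,g_p\in[1,2]^N$. Suppose that for each $n<p$ there are a unit vector $v_n$ and a number $q_n>0$ with $v_n^t(g_n-g_m)\ge q_n$ for all $m>n$. Then
\[
1+\sum_{n<p}q_n^\alpha\le(9\sqrt N)^\alpha .
\]
\end{lemma}
\begin{IEEEproof}
The points $g_n/\sqrt N$ lie in a ball of radius $1/2$, so $\delta_n:=q_n/\sqrt N\le1$. Consider the caps
\[
C_n:=\{g_n/\sqrt N+b~|~\|b\|\le1,\ v_n^tb>1-\delta_n\}\qquad(n<p).
\]
The function $z\mapsto v_n^tz$ exceeds $v_n^tg_n/\sqrt N+1-\delta_n$ on $C_n$, and it does not exceed this value on $C_m$ for $m>n$. The caps are therefore disjoint, and they all lie in a ball of radius $3/2$.

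Let $\omega_N$ be the volume of the unit ball, with $\omega_0=1$. Up to a null set, $C_n$ contains a cone of height $\delta_n$ and base radius $\sqrt{\delta_n}$, whose volume is $\omega_{N-1}\delta_n^\alpha/N$. From $\omega_N\le2\omega_{N-1}$ we obtain $\sum_n\delta_n^\alpha\le2N(3/2)^N\le2\cdot3^N\le9^\alpha-1$. Multiplying by $N^{\alpha/2}\ge1$ gives the claim.
\end{IEEEproof}

\section{Optimal acceleration algorithms for positive concave mappings}\label{sect.acc}

We address two problems:
\begin{itemize}
\item[P1)] Enclose $\xs$ between monotone sequences that improve on those of $\ta$ and have a superlinear rate valid for all positive concave mappings.
\item[P2)] Determine the best rate that any algorithm can guarantee.
\end{itemize}

\subsection{A monotone acceleration scheme without derivatives}\label{sect.det}

\begin{definition}
(Consistent and secant sequences) A sequence $\{x_n\}_{n\ge1}$ of supersolutions is consistent if, for every $n$, we have $x_{n+1}=S_n(G_n)$ with some $G_n\in\K_n$. The secant sequence is the one in which $x_{n+1}$ is always the vector $\hat y$ of Proposition~\ref{prop.step}.
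\end{definition}

The secant sequence has no tuning parameters, and its term $x_{k+1}$ is computed from $T(x_0),\ldots,T(x_k)$. Newton's choice $G_n\in\partial T(x_n)$ also gives a consistent sequence, because then $T(x_{n+1})\le T(x_n)+G_n(x_{n+1}-x_n)=x_{n+1}$. The following is our main result.

\begin{proposition}\label{prop.main}
Let $T$ be positive concave, and let $\{x_n\}$ be a consistent sequence starting from a supersolution $x_1=u$. Set $W:=\sum_i[u]_i/f_i(0)$ and $\Lambda:=1+\lfloor\log_2W\rfloor$. Then, for every $k\ge1$,
\begin{equation}\label{eq.dom}
\xs\le x_{k+1}\le x_k,\qquad x_{k+1}\le\ta^k(u),
\end{equation}
and
\begin{equation}\label{eq.rate}
\err(x_{k+1})\le\res(x_{k+1})\le W\left(\frac{18\sqrt N\,\Lambda^2}{k^{2/(N+1)}}\right)^{k}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The relations \eqref{eq.dom} follow by induction from Proposition~\ref{prop.step}.1 and Fact~\ref{fact.basic}. The first inequality in \eqref{eq.rate} is Lemma~\ref{lemma.res}.1. For the second, assume $T(0)=\one$ and define
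\[
r_n:=x_n-T(x_n)\ge0,\qquad R_n:=(I-G_n)^{-1},\qquad w_n:=R_n^t\one,\qquad d_n:=\one^t(x_n-x_{n+1})=w_n^tr_n .
\]
Proposition~\ref{prop.step}.1 gives $w_n\ge\one$ and $\one^tw_n=\one^tR_n\one\le\one^tx_n\le W<2^\Lambda$. In particular, $\res(x_n)\le\one^tr_n\le d_n\le W$. This proves \eqref{eq.rate} if $k<\Lambda^{N+1}$, so let $k\ge\Lambda^{N+1}$. If some $d_n$ vanishes, the sequence equals $\xs$ from that index on. We may thus assume that the ratios $q_n:=d_{n+1}/d_n$ are defined and positive for $n\le k$.

(Separation) Let $m>n$. Since $G_m\in\K_m$, we have
\[
T(x_n)\le T(x_m)+G_m(x_n-x_m),\qquad x_{m+1}=T(x_m)+G_m(x_{m+1}-x_m).
\]
Subtraction yields $(I-G_m)(x_n-x_{m+1})\le r_n$, and hence $x_n-x_{m+1}\le R_mr_n$. Summing the components, we get $d_n+\cdots+d_m\le w_m^tr_n$. Therefore
\begin{equation}\label{eq.sep}
(w_m-w_n)^tr_n\ge d_{n+1}\qquad(m>n).
\end{equation}
With $m=n+1$ this also shows that $d_{n+1}\le W\one^tr_n\le Wd_n$, so $q_n<2^\Lambda$.

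(Counting) Partition $[1,2^\Lambda[^N$ into the $\Lambda^N$ boxes $\prod_i[2^{l_i},2^{l_i+1}[$. Fix a box, put $D:=\mathrm{diag}(2^{l_1},\ldots,2^{l_N})$, and consider the indices $n\le k$ for which $w_n$ is in this box. Call the largest of them terminal. For these indices let
\[
g_n:=D^{-1}w_n\in[1,2]^N,\qquad v_n:=-Dr_n/\|Dr_n\| .
\]
We have $\|Dr_n\|\le\one^tDr_n\le w_n^tr_n=d_n$. Hence \eqref{eq.sep} gives $v_n^t(g_n-g_m)\ge q_n$ for every later index $m$ of the same box, and Lemma~\ref{lemma.caps} applies.

Set $q_n':=1$ for terminal indices and $q'_n:=q_n$ for the others. Summing over the boxes, and using $\Lambda^N\le\Lambda^{2\alpha}$, we obtain
\[
\sum_{n=1}^k(q_n')^\alpha\le(9\sqrt N\Lambda^2)^\alpha .
\]
By the inequality of arithmetic and geometric means, $\prod_{n\le k}q'_n\le(9\sqrt N\Lambda^2k^{-1/\alpha})^k$. There are at most $\Lambda^N$ terminal indices, so
\[
\res(x_{k+1})\le d_{k+1}=d_1\prod_{n\le k}q_n\le W\,2^{\Lambda^{N+1}}\prod_{n\le k}q'_n .
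\]
The result follows from $2^{\Lambda^{N+1}}\le2^k$.
\end{IEEEproof}

Next we remove the need for a known supersolution, and we treat the increasing sequences of Fact~\ref{fact.basic}.3.

\begin{corollary}\label{cor.start}
Let $T$ be positive concave with a fixed point, and let $\kappa:=\kappa(T)$.
\begin{enumerate}
\item Without knowledge of $\kappa$, a supersolution $u\le4\kappa^2T(0)$ can be found with at most $c_N\log_2^{N+1}(2\kappa)$ evaluations, where $c_N$ depends only on $N$. For this $u$ we have $W\le4N\kappa^2$.
\item Let $z_1,z_2,\ldots$ be the points evaluated by this search and by the ensuing secant sequence. Starting from any subsolution $l_1$, for example $l_1=0$, define
\[
l_{n+1}:=\max\{l_n,\ \ta(l_n),\ z_n/(1+\res(z_n))\}.
\]
Then $\{l_n\}$ is increasing and $\ta^n(l_1)\le l_{n+1}\le\xs$. Moreover, $\err(l_{n+1})\le\res(z_n)$ whenever $z_n$ is a supersolution, so the lower bounds inherit the rate \eqref{eq.rate}.
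\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) For $j=1,2,\ldots$, let $c:=2^{2^j}T(0)$. The mapping $T^c:=\min\{T,c\}$ is positive concave, it satisfies $T^c(0)=T(0)$, and $c$ is one of its supersolutions. Run its secant sequence from $c$ until an iterate $x$ has residual at most $1$ with respect to $T^c$. By \eqref{eq.rate}, this takes at most $\lceil(36\sqrt N\Lambda_j^2)^\alpha\rceil$ steps, where $\Lambda_j:=2^j+1+\lfloor\log_2N\rfloor$.

If $x<c$ in every component, then $T(x)=T^c(x)\le x$, and we stop with $u:=x$. This happens at the latest when $2^{2^j}>2\kappa$. Indeed, $\xs$ is then the fixed point of $T^c$, and Lemma~\ref{lemma.res}.1 gives $x\le2\xs<c$. The last trial thus has $2^{2^j}\le4\kappa^2$, and summing the geometrically growing costs proves the claim.

2) By Fact~\ref{fact.basic}.3 and Lemma~\ref{lemma.res}.1, all three vectors in the maximum lie below $\xs$ if $l_n$ does. The bound $\ta^n(l_1)\le l_{n+1}$ follows from monotonicity of $\ta$. Finally, $z_n\ge\xs$ implies $l_{n+1}\ge\xs/(1+\res(z_n))$.
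\end{IEEEproof}

\begin{remark}
The term $\ta(l_n)$ costs a second evaluation per step. It serves only for the comparison with $\ta^n(l_1)$, and all other claims hold without it. Each secant step solves a linear program, whereas \eqref{eq.ta} needs one matrix-vector product, so the scheme is meant for mappings that are expensive to evaluate. The bound \eqref{eq.rate} is informative only for $k>(18\sqrt N\Lambda^2)^\alpha$, which is large when $N$ is large. For smaller $k$, the guarantee is \eqref{eq.dom}.
\end{remark}

\subsection{A matching lower bound for deterministic algorithms}

To answer P2) we allow algorithms more information than the secant sequence uses. A \emph{local query} at $x\in\R_+^N$ returns the germ of $T$ at $x$, which determines both $T(x)$ and $\partial T(x)$. Queries may be adaptive, and computation is free. The mappings constructed below are bounded, so knowledge of $M=0$ is of no help.

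\begin{proposition}\label{prop.lower}
For every $k\ge1$ and every deterministic algorithm making $k$ local queries, there is a positive concave mapping with $\kappa(T)\le2$ on which the output $\hat x$ satisfies
\[
\err(\hat x)\ge\frac16\left(\frac{1}{(48N)^2\,k^{2/(N+1)}}\right)^k .
\]
\end{proposition}
\begin{IEEEproof}
For $z\in[1,\frac32]^N$, $g\in Q_0:=[0,\frac1{6N}]^N$, and $a\ge0$, let
\[
H_{z,g,a}(x):=z+(g^t(x-z)+a)\one .
\]
These affine mappings are monotone and satisfy $H_{z,g,a}(0)\ge\frac34\one$. Since $\|g\|\le\frac16$, we also have
\begin{equation}\label{eq.lip}
\|H_{z,g,a}(x)-H_{z',g,a}(x)\|_\infty\le\tfrac76\|z-z'\| .
\end{equation}
Put $\delta:=(24N)^{-2}k^{-1/\alpha}$, $s_n:=\frac14(\delta/4)^n$, and $z_0:=\frac54\one$. We maintain a closed ball $B_n$ of candidate fixed points, with center $z_n$ and radius $s_n$, and a compact set $Q_n$ of available slopes.

(Answers) Let $x_n$ be the $n$th query, and write $s:=s_{n-1}$. Choose $\bar z$ with $\|\bar z-z_{n-1}\|=s/2$ and $\|x_n-\bar z\|\ge s/2$. Let $g_n$ minimize $g^t(x_n-\bar z)-\frac s4\|g\|^2$ over $Q_{n-1}$, and put $z_n:=\bar z+\frac s2g_n$. Expanding the square, we see that minimality means
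\begin{equation}\label{eq.round}
(g-g_n)^t(x_n-z_n)\ge\tfrac s4\|g-g_n\|^2\qquad(g\in Q_{n-1}).
\end{equation}
Moreover, $\|x_n-z_n\|\ge s/3$ and $\|z_n-z_{n-1}\|\le7s/12$, so $B_n\subset B_{n-1}\subset[1,\frac32]^N$. Define
\[
Q_n:=\{g\in Q_{n-1}~|~(g-g_n)^t(x_n-z_n)\ge\delta s\},\qquad H_n:=H_{z_n,g_n,2s_n},
\]
and answer with the germ of $\min\{2\cdot\one,H_1,\ldots,H_n\}$ at $x_n$.

(The slopes do not run out) By \eqref{eq.round}, the set $Q_{n-1}\setminus Q_n$ lies within distance $2\sqrt\delta$ of $g_n$ and in a slab of width at most $3\delta$. Its volume is at most $3\delta(4\sqrt\delta)^{N-1}<4^N\delta^\alpha$. The volume removed in $k$ steps is thus less than $4^N(24N)^{-N-1}$, which is less than the volume $(6N)^{-N}$ of $Q_0$. Hence $Q_1,\ldots,Q_k$ are nonempty.

(Consistency) Let $z\in B_n$, $g\in Q_n$, and $a\ge0$. From \eqref{eq.lip} and $\delta s_{n-1}=4s_n$ we get
\begin{equation}\label{eq.hide}
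H_{z,g,a}(x_n)-H_n(x_n)\ge(4-2-\tfrac76)s_n\one>0,\qquad H_n(z)-z\ge(2-\tfrac76)s_n\one>0 .
\end{equation}
Fix $g\in Q_k$. For $z\in B_k$, let $T_z:=\min\{2\cdot\one,H_1,\ldots,H_k,H_{z,g,0}\}$. By the first part of \eqref{eq.hide}, the pieces listed after $H_n$ are inactive near $x_n$, so $T_z$ reproduces all answers. By the second part, $T_z(z)=z$, and hence $\kappa(T_z)\le2$. The output is the same for the two points $z=z_k\pm s_ke_1$, and for one of them $\err(\hat x)\ge\frac23s_k$.
\end{IEEEproof}

\subsection{Randomized acceleration}

The adversary above changes the mapping only in a narrow set of directions around each query. This strategy fails if the direction from $\xs$ to the query is random. In what follows, $L:=\ln(1/\varepsilon)$, and asymptotic notation refers to $\varepsilon\to0$ with $N$ and $\kappa$ fixed. It is uniform over all $T$ with $\kappa(T)\le\kappa$.

\begin{proposition}\label{prop.rand}
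There are randomized algorithms that always return a vector $y$ with $\err(y)\le\res(y)\le\varepsilon$. Their cost, both in expectation and with probability $1-o(1)$, is at most
\begin{enumerate}
\item $(1+o(1))L/\ln L$ queries, if a query returns $T(x)$ and one element of $\partial T(x)$;
\item $(2+o(1))L/\ln L$ queries, if a query returns only $T(x)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Assume that $T(0)=\one$, so that $\one\le\xs\le\kappa\one$, and that $L$ is large. Let $\theta:=1/\ln L$ in case~1 and $\theta:=L^{-1/2}$ in case~2. Put
\[
\eta:=\frac{\ln^4L}{\theta L},\qquad s_j:=\eta^{j+1},\qquad b:=\lceil\ln L\rceil ,
\]
and let $J$ be the least multiple of $b$ with $\eta^J\le\varepsilon$. Then $J=(1+o(1))L/\ln L$ in case~1 and $J=(2+o(1))L/\ln L$ in case~2. We call an estimate $y_j$ \emph{good} if $\res(y_j)\le\theta s_j$.

(Algorithm) By Lemma~\ref{lemma.res}, iterating $T$ from $0$ gives a good $y_0$ after $O(\ln L)$ evaluations. For $j=0,\ldots,J-1$, step $j$ computes
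\[
x_j:=y_j+s_j\xi,\qquad y_{j+1}:=x_j+(I-A)^{-1}(T(x_j)-x_j).
\]
The steps are grouped into blocks of length $b$. The vector $\xi$ and the matrix $A$ stay fixed during a \emph{round}, which is a single step in case~1 and a whole block in case~2. In the first step $j$ of a round, we draw $\xi$ uniformly from $[-1,1]^N$. We take $A\in\partial T(x_j)$ in case~1, and
\[
Ae_i:=\frac{T(x_j+\theta^2s_je_i)-T(x_j)}{\theta^2s_j}\qquad(i=1,\ldots,N)
\]
in case~2. At the end of a block, one evaluation tests whether the last estimate is good. If it is not, or if some step was undefined, we \emph{repair} the block: we iterate $T$ from the first estimate of the block until the test is passed. By Lemma~\ref{lemma.res}, a repair costs $O(b\ln(1/\eta))=O(\ln^2L)$ evaluations.

The output $y_J$ is good, and the cost without repairs is at most $J+(N+1)J/b+O(\ln L)=(1+o(1))J$. By Markov's inequality, it remains to show that the expected number of repairs is $O(L/\ln^4L)$. A repair occurs only if some round starts from a good estimate and fails to produce good estimates throughout. We bound the probability of this event.

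(Rescaling) Suppose that $\|x-\xs\|_\infty\le1/(4\kappa)$. Then $x\ge\frac34\one$ and $\res(x)\le\frac12$, so every $G\in\partial T(x)$ satisfies $Gx\le T(x)-\one\le x-\frac12\one$. Consequently, $\|G\|_\infty\le2\kappa$, and Fact~\ref{fact.neumann} gives $\|(I-A)^{-1}\|_\infty\le3\kappa$ whenever $0\le A\le G$. For $0<s\le2\eta$ and $\|v\|_\infty\le4$, define
\[
\varphi_s(v):=\frac{T(\xs+sv)-\xs}{s},\qquad\Phi(s):=\int_{[-2,2]^N}\one^t\varphi_s(v)\,dv .
\]
The mapping $\varphi_s$ is concave and $2\kappa$-Lipschitz in the $\infty$-norm, it vanishes at $0$, and it is nonincreasing in $s$. Thus $\Phi$ is nonincreasing and $|\Phi|=O(1)$.

Consider a round with steps $j,\ldots,j'$, and condition on a past in which $y_j$ is good. Put $v_l:=(x_l-\xs)/s_l$. If $y_l$ is good, then $\|v_l-\xi\|_\infty\le\kappa\theta\le1$. In particular, $v:=v_j$ is uniform on a translate of $[-1,1]^N$ inside $[-2,2]^N$. Let $G\in\partial T(x_j)$, with $G=A$ in case~1. In both cases $0\le A\le G$, by monotonicity and the supergradient inequality. A direct computation gives
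\[
y_{l+1}-\xs=s_l(I-A)^{-1}(\varphi_{s_l}(v_l)-Av_l).
\]
By Lemma~\ref{lemma.res}.2, $y_{l+1}$ is therefore good if
\begin{equation}\label{eq.good}
\|\varphi_{s_l}(v_l)-Av_l\|_\infty\le\theta\eta/(6\kappa^2).
\end{equation}

(Case 1) Write $\psi:=\varphi_{s_j}$ and $\chi:=\varphi_{s_{j'}}$. The supergradient inequality for $\psi$ at $v$, evaluated at $0$ and at $2v$, yields in both cases
\begin{equation}\label{eq.euler}
0\le\psi(v)-Gv\le2\psi(v)-\psi(2v)=2(\psi(v)-\varphi_{2s_j}(v)).
\end{equation}
(For a scalar version, see \cite[Eq.~(14)]{wcx}.) Let $Y:=2\cdot\one^t(\chi(v)-\varphi_{2s_j}(v))\ge0$. The density of $v$ is at most $1$, so
\begin{equation}\label{eq.Y}
E[Y]\le2(\Phi(s_{j'})-\Phi(2s_j)).
\end{equation}
In case~1, the left side of \eqref{eq.good} is at most $Z:=Y$.

(Case 2) The gap $\Gamma(z):=\psi(v)+Gz-\psi(v+z)$ is nonnegative and convex in each component. For $0<h\le1$, let
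\[
\Delta(h):=\sum_{i}\one^t\big(\Gamma(he_i)+\Gamma(-he_i)\big)=\sum_i\one^t\big(2\psi(v)-\psi(v+he_i)-\psi(v-he_i)\big).
\]
Convexity gives $\Gamma(z)\le\Delta(h)\one$ for $\|z\|_1\le h$. Since $(G-A)e_i=\Gamma(\theta^2e_i)/\theta^2$, we also have $\|G-A\|_\infty\le\Delta(\theta^2)/\theta^2$.

When the $i$th second difference is integrated over $[v]_i$, all that remains are two integrals of first differences over intervals of length $h$. These first differences are $O(h)$, so $E[\Delta(h)]=O(h^2)$.

Now let $h:=2N\kappa\theta$, and suppose that $y_l$ is good, where $j\le l\le j'$. Then $z:=v_l-v$ satisfies $\|z\|_1\le h$. From $\psi\le\varphi_{s_l}\le\chi$ and concavity of $\chi$, we deduce
\begin{align*}
\varphi_{s_l}(v_l)&\ge\psi(v+z)\ge\psi(v)+Gz-\Delta(h)\one,\\
\varphi_{s_l}(v_l)&\le\chi(v+z)\le2\chi(v)-\psi(v-z)\le2\chi(v)-\psi(v)+Gz+\Delta(h)\one .
\end{align*}
Subtract $Gv_l=Gv+Gz$, and use \eqref{eq.euler} and $\|v_l\|_\infty\le2$. It follows that the left side of \eqref{eq.good} is at most
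\[
Z:=Y+\Delta(h)+2\Delta(\theta^2)/\theta^2 .
\]
This bound does not depend on $l$, and $E[Z]\le E[Y]+O(\theta^2)=E[Y]+O(1/L)$.

(Summation) By induction on $l$, the round succeeds if $Z\le\theta\eta/(6\kappa^2)$. It thus fails with probability at most $6\kappa^2E[Z]/(\theta\eta)$. The intervals $[s_{j'},2s_j]$ of different rounds are disjoint because $\eta<1/2$, so the bounds \eqref{eq.Y} sum to $O(1)$. There are at most $L$ rounds, so the terms $O(1/L)$ also sum to $O(1)$. The expected number of repairs is therefore $O(1/(\theta\eta))=O(L/\ln^4L)$.
\end{IEEEproof}

The constant $1$ in Proposition~\ref{prop.rand} is the best possible.

\begin{proposition}\label{prop.randlower}
For every randomized algorithm making $k$ local queries, there is a positive concave mapping with $\kappa(T)\le2$ on which $\err(\hat x)\ge k^{-(1+o(1))k}$ with probability at least $1/2$. Here $o(1)$ depends only on $k$ and vanishes as $k\to\infty$.
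\end{proposition}
\begin{IEEEproof}
By averaging, it suffices to consider a deterministic algorithm and a random mapping. For large $k$, let
\[
q:=\frac1{\ln k},\qquad m:=\left\lceil\frac{k}{1-4q}\right\rceil,\qquad\delta:=\frac1{12m},\qquad s_j:=\frac14\left(\frac{q\delta}{6}\right)^j .
\]
Let $U_1,\ldots,U_m$ be independent and uniform on $[-1,1]$. Put $z_0:=\frac54$ and $z_j:=z_{j-1}+s_{j-1}U_j/2$, so that $|z_l-z_j|\le s_j$ for $l\ge j$. For $1\le j\le m$, define
\[
h_j(t):=z_j+\tfrac1{12}(t-z_j)-(\tfrac1{12}-j\delta)|t-z_j|+a_j,
\]
where $a_j:=2s_j$ for $j<m$ and $a_m:=0$. Each $h_j$ is concave and nondecreasing, with $h_j(0)\ge\frac56$, and it is $1$-Lipschitz in the parameter $z_j$. Hence $h_j(z_m)\ge z_m=h_m(z_m)$. The mapping
\[
T(x):=\min\{2,h_1([x]_1),\ldots,h_m([x]_1)\}\,\one
\]
thus has the fixed point $z_m\one$, and $\kappa(T)\le2$. The Lipschitz property also gives
\begin{equation}\label{eq.levels}
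h_l(t)-h_j(t)\ge\delta|t-z_j|-3s_j\qquad(l>j).
\end{equation}

We reveal $U_1,U_2,\ldots$ in order. When a query with first component $t$ arrives, we reveal the next variable $U_j$, and we call $j$ a \emph{hit} if $|t-z_j|\le3s_j/\delta$. We continue revealing until an index is not a hit, or until $U_m$ is revealed. By \eqref{eq.levels}, the revealed variables then determine the answer.

Whether $U_j$ is revealed, and for which $t$, depends only on $U_1,\ldots,U_{j-1}$. Each index is therefore a hit with probability at most $6s_j/(\delta s_{j-1})=q$. Revealing $U_m$ within $k$ queries requires at least $m-k\ge4qm$ hits, which has probability at most $1/4$ by Markov's inequality.

If $U_m$ is not revealed, then $\hat x$ is determined by $U_1,\ldots,U_{m-1}$, and $|[\hat x]_1-z_m|\le s_{m-1}/8$ has conditional probability at most $1/4$. With probability at least $1/2$ we thus have $\err(\hat x)\ge s_{m-1}/12=k^{-(1+o(1))k}$.
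\end{IEEEproof}

\begin{corollary}\label{cor.table}
Fix $N\ge1$ and $\kappa\ge2$. Let $Q(\varepsilon)$ be the least number of queries with which an algorithm attains $\err(\hat x)\le\varepsilon$ for every positive concave mapping with $\kappa(T)\le\kappa$. Randomized algorithms must succeed with probability at least $2/3$. Then, up to a term $o(1)$ as $\varepsilon\to0$, the ratio of $Q(\varepsilon)$ to $L/\ln L$ is as given in Table~\ref{table}.
\end{corollary}
\begin{IEEEproof}
For $\beta>0$, an error of the form $k^{-(1/\beta+o(1))k}$ reaches $e^{-L}$ at $k=(\beta+o(1))L/\ln L$. The deterministic entries now follow from Corollary~\ref{cor.start}.1, Proposition~\ref{prop.main} with $M$ replaced by $0$, and Proposition~\ref{prop.lower}. The randomized entries follow from these upper bounds and Propositions~\ref{prop.rand} and~\ref{prop.randlower}.
\end{IEEEproof}

\section{Applications in Network Planning}\label{sect.app}

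We indicate how the results apply to the two tasks treated in \cite{css}. The statements are analytical, and we report no simulations. The lower bounds concern the whole class of positive concave mappings, so particular smooth models may admit faster convergence.

\subsection{Load estimation}

In the load coupling model \cite{siomina,css}, the load vector $\nu$ is the fixed point of the positive concave mapping with components
\[
f_i(\nu)=\sum_{j\in\mathcal N_i}\frac{c_j}{\ln(1+1/I_{i,j}(\nu))},\qquad I_{i,j}(\nu):=\frac{\sum_{l\ne i}\nu_lp_lg_{l,j}+\sigma^2}{p_ig_{i,j}} .
\]
Here $\mathcal N_i\neq\emptyset$ is the set of users of base station $i$, $c_j>0$ is a normalized rate demand, $p_i$ is a transmit power, $g_{i,j}$ is a channel gain, and $\sigma^2$ is the noise power. The $i$th row of $M$ is the linear part of $\sum_jc_jI_{i,j}$ \cite{css}.

The inequality $1/\ln(1+1/t)\le t+\frac12$ gives $T(\nu)\le a+M\nu$, where $[a]_i:=\sum_{j\in\mathcal N_i}c_j(I_{i,j}(0)+\frac12)$. If $\rho(M)<1$, then $u:=(I-M)^{-1}a$ is a supersolution, by the argument used for existence in \cite{css}. Proposition~\ref{prop.main} therefore applies without an initial search, and every evaluation gives the enclosure
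\[
x_n/(1+\res(x_n))\le\nu^\star\le x_n .
\]

\subsection{Power estimation}

For prescribed loads, the required powers are the fixed point of another positive concave mapping $T$, for which $\rho(M)<1$ does not guarantee existence \cite{css}. Given power limits $\bar p\in\R^N_{++}$, call the design feasible if the fixed point exists and does not exceed $\bar p$. The mapping $\min\{T,2\bar p\}$ always has a fixed point $p^\circ$. A vector below $\bar p$ is fixed by this mapping exactly when it is fixed by $T$. Hence the design is feasible if and only if
\[
\mu:=\max_i\,[p^\circ]_i/[\bar p]_i\le1 .
\]

The truncated mapping is bounded, so \eqref{eq.ta} does not accelerate it. Its secant sequence started from $2\bar p$ nevertheless obeys \eqref{eq.rate}. We accept the design when $x_n\le\bar p$, and we reject it when some component of $x_n/(1+\res(x_n))$ exceeds its limit. By Lemma~\ref{lemma.res}.1, both decisions are correct. If $\mu\ne1$, one of them is reached as soon as $1+\res(x_n)<\max\{\mu,1/\mu\}$, whether or not $T$ has a fixed point.

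\section{Conclusions}

Choosing the acceleration matrix from past evaluations turns the comparison result of \cite{css} into a superlinear rate for all positive concave mappings with a fixed point. The exponent $2/(N+1)$ of this rate is optimal among deterministic algorithms, with or without supergradients. Randomized algorithms with supergradients have optimal exponent $1$ in every dimension. One constant remains undetermined: for $N\ge2$, we have shown only that the best exponent of randomized algorithms using values alone lies between $\max\{1/2,2/(N+1)\}$ and $1$. The analysis assumes exact evaluations, and its extension to noisy measurements is also open.

\end{document}
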